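# Leave-One-Out in √n Training Runs: Minibatch Noise Makes Data Valuation Easier

Claude

*Autonomous unpublished manuscript*

## Abstract

Data values are computed from the scores of retrained models, and the randomness of stochastic gradient descent (SGD) is usually seen as an obstacle to computing them. The leave-one-out (LOO) error appears to suffer most: its safety margin is tiny, and it seems to need separate training runs for each of the $n$ data points. We show that minibatch sampling noise improves both quantities. Consider an arbitrary learner with a bounded score that draws its minibatches with replacement, or by Poisson sampling, for $E\ge1$ epochs. We determine, up to absolute constants, how many black-box training runs are needed to estimate all LOO errors, jointly in $n$, $E$, the accuracy and the confidence. When the last three are fixed, the answer is $\Theta(\sqrt n)$, against $\Theta(n\log n)$ under random reshuffling. We also show that the LOO ranking of such a learner can be recovered after a utility perturbation of norm $\exp(\Theta(nEe^{-E}))$, and that this exponent has the optimal order. No convexity, smoothness or stability is assumed.

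## 1 Introduction

Data valuation measures how much each training point contributes to a model. It is used to find harmful data, explain predictions and compensate data owners (Koh and Liang, 2017; Ghorbani and Zou, 2019; Jia et al., 2019). The most direct measure is the LOO error, the change in performance caused by removing one point.

Performance scores are random when models are trained by SGD. Wang and Jia (2023) showed that this randomness can scramble data value rankings. They introduced the *safety margin*, the largest perturbation of the scores that a ranking tolerates. For points separated by $\tau$, the margin has order $\tau$ for the LOO error and order $\tau2^{n/2}$ for the Banzhaf value. The Banzhaf value also has a Maximum Sample Reuse (MSR) estimator, in which every run informs every point. Feldman and Zhang (2020) likewise replaced the LOO error by a subsampled value, since estimating it directly takes about $n/\varepsilon^2$ runs.

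These comparisons treat the noise as arbitrary. Wang and Jia leave open what can be gained from the actual structure of learning stochasticity, and observe that its distribution is hard to analyze even for one-dimensional regression. We answer this question for the LOO error and minibatch sampling noise. Our contributions are as follows.

**A noise structure shared by all models.** Let $\kappa=e^{-E}$ be the probability that a given point is never drawn. A run misses about $n\kappa\pm\sqrt{n\kappa}$ points, and the learner cannot tell a missed point from a deleted one. It therefore barely notices the deletion of up to about $\sqrt{n\kappa}$ random points. We turn this observation into an analyticity property of the utility function.

**The sample complexity of the LOO error.** Estimating all LOO errors within $\varepsilon$, with probability $1-\delta$, takes
$$
\Theta\!\left(\frac{\min\{n,\ \sqrt{n/\kappa}\,\log^{3/2}(1/\varepsilon)\}}{\varepsilon^{2}}\ \log\frac{\min\{n,\ 1/(\kappa\varepsilon)\}}{\delta}\right)
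\tag{1}
$$
training runs. The lower bound holds for all adaptive estimators. Thus the LOO error itself, with no change of target, can be estimated from far fewer runs than there are data points.

**An exponential safety margin.** The utility functions of these learners are redundant enough to correct errors. Their LOO ranking has noise-specific safety margin $\kappa^{-\Theta(n\kappa)}$. For a fixed number of epochs this is exponential in $n$, as it is for the Banzhaf value.

Earlier work and the sources of our techniques are discussed in Appendix A. All proofs are in Appendix B.

## 2 Background: From Utility Scores to Data Values

**Set-up.** Let $N=\{1,\dots,n\}$ be the training set. A run on $S\subseteq N$ returns a random score $\widehat U(S)\in[0,1]$. As in Wang and Jia (2023), the utility is the expected score $U(S)=\mathbb E\,\widehat U(S)$.

**LOO error and semivalues.** The LOO error of point $i$ is
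$$\phi(i)=U(N)-U(N\setminus i).$$
A semivalue with nonnegative weights is specified by a probability vector $\nu$ on $\{1,\dots,n\}$. It equals $\mathbb E[U(S)-U(S\setminus i)]$, where $k\sim\nu$ and $S$ is a uniform $k$-set containing $i$. The LOO error corresponds to $\nu_n=1$.

**Estimators.** An estimator chooses subsets, possibly adaptively and at random, and observes only their scores. Every run uses fresh randomness. Its output is an $(\varepsilon,\delta)$-approximation if $\Pr[\|\widehat\phi-\phi\|_\infty\le\varepsilon]\ge1-\delta$.

## 3 Minibatch Noise Has a Structure

**Samplers.** A run on $S$ begins by drawing a batch sequence $\mathbf x$, which contains no points if $S=\emptyset$. We consider three samplers. In each case $\kappa$ is the probability that a run on $N$ never draws a given point.

- *Poisson sampling.* In each of $T$ steps, every point of $S$ joins the batch independently with probability $q<1$. Here $\kappa=(1-q)^T$.
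- *Sampling with replacement.* The batches consist of $T$ independent uniform draws from $S$ in total. Here $\kappa=(1-1/n)^T$.
- *Full passes.* Every point of $S$ is drawn, as in random reshuffling or full-batch descent. Here $\kappa=0$ and $1/\kappa=\infty$.

We call the first two *independent samplers*. For them, $E:=\ln(1/\kappa)$ is the number of epochs, $qT$ or $T/n$, up to a factor that tends to one as $q\to0$ or $n\to\infty$. Throughout, $n\ge512$ and training lasts at least one epoch, so $\kappa\le1/e$.

**Learners.** A learner is an arbitrary function $F(\mathbf x,\xi)\in[0,1]$ of the batch sequence and of independent randomness $\xi$, and $\widehat U(S)=F(\mathbf x,\xi)$. The function $F$ includes the architecture, initialization, optimizer and test metric. An estimator knows the sampler but not $F$.

**The missed set.** Let $M\subseteq N$ be the set of points that do not occur in $\mathbf x$. In a run on $S$, it contains $N\setminus S$. Unless stated otherwise, $\Pr$ and $\mathbb E$ refer to a run on $N$, and we write
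$$\mu=\mathbb E|M|=n\kappa.$$
A *Bernoulli sum* is a random variable distributed as a sum of independent Bernoulli variables. We start from some classical facts.

**Lemma 3.1.** *Every independent sampler has the following properties.*

*(a) If $\Pr[D\subseteq M]>0$, a run on $N\setminus D$ is distributed as a run on $N$ conditioned on $D\subseteq M$. Moreover, $\Pr[D\subseteq M\mid i\in M]\le\kappa^{|D|}$ whenever $i\notin D$.*

*(b) If $C\subseteq S$, then $|M\cap C|$ is a Bernoulli sum in a run on $S$.*

*(c) $\mu/8\le\operatorname{Var}|M|\le\mu$.*

One consequence is that large LOO errors force the score to be noisy. Since the score is bounded, few points can have a large LOO error.

**Lemma 3.2.** *For an independent sampler, $\kappa\sum_i\phi(i)^2\le\operatorname{Var}\widehat U(N)$.*

**Hiding deletions in the noise.** Fix a nonempty $C\subseteq N$. For $t>0$, define a distribution on deletion sets $D\subseteq C$ by
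$$\pi_t(D)\ \propto\ t^{|D|}\Pr[D\subseteq M].$$
It is easy to sample, because $\Pr[D\subseteq M]$ equals $\kappa^{|D|}$ or $(1-|D|/n)^T$. For $i\in C$, put
$$\beta(t)=\pi_t(i\in D),\qquad g_i(t)=\mathbb E_{D\sim\pi_t}\big[U(N\setminus D)\mid i\in D\big].$$
One run on $N\setminus D$ gives information about $g_i(t)$ for every $i\in D$. The next lemma connects these averages to the LOO error.

**Lemma 3.3.** *For an independent sampler, $\beta(t)\ge\kappa t/(1+t)$. For every learner, $g_i$ extends analytically to $|z|<1$, with*
$$g_i(0)=U(N\setminus i),\qquad |g_i(z)|\le\exp\big(\kappa|C|\,|z|^2/2\big)\quad\text{for }|z|\le1/2.$$

## 4 Leave-One-Out under Minibatch Noise

### 4.1 Efficient LOO Estimation

**Baseline: one point at a time.** Averaging runs on each set $N\setminus i$ takes $O(n\varepsilon^{-2}\log(n/\delta))$ runs.

**Proposed algorithm: extrapolated MSR.** We estimate $g_i$ at positive values of $t$ and extrapolate to zero. Put
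$$d=\lceil\log_2(8/\varepsilon)\rceil,\qquad K(k)=\min\{k,\ 32\,d^{3/2}\sqrt{k/\kappa}\}.$$
Given $C\subseteq N$, one run produces an estimate $X_i$ of $U(N\setminus i)$ for every $i\in C$.

If $K(|C|)=|C|$, delete one uniform point $I\in C$ and set $X_i=|C|\,\mathbf 1[i=I]\,\widehat U(N\setminus I)$.

Otherwise, for $j=1,\dots,d$, let
$$\alpha_j=\frac{(2j-1)\pi}{4d},\quad t_j=\frac{\sin^2\alpha_j}{8}\sqrt{\frac{d}{\kappa|C|}},\quad \ell_j=\frac{(-1)^{j-1}\cot\alpha_j}{d},\quad \omega_j=\frac1{2d^2\sin^2\alpha_j}.$$
The $\omega_j$ sum to one. Draw $J\sim\omega$ and $D\sim\pi_{t_J}$, and set
$$X_i=\frac{\ell_J}{\omega_J\,\beta(t_J)}\,\mathbf 1[i\in D]\,\widehat U(N\setminus D).$$

**Lemma 4.1.** *For every learner and every $i\in C$,*
$$|\mathbb EX_i-U(N\setminus i)|\le2^{-d},\qquad |X_i|\le2K(|C|),\qquad \mathbb EX_i^2\le2K(|C|).$$

The full estimator averages independent copies of $X_i$ and subtracts the result from an estimate of $U(N)$. It starts with $C=N$ and repeatedly discards the half of $C$ with the smallest estimates in absolute value. Lemma 3.2 shows that this is safe.

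**Theorem 4.2.** *Let $\varepsilon\le1/2$ and $\delta\le1/3$. For each of the three samplers and every learner, extrapolated MSR returns an $(\varepsilon,\delta)$-approximation of the LOO errors using*
$$O\!\left(\frac{K(n)}{\varepsilon^2}\log\frac{\min\{n,1/(\kappa\varepsilon)\}}{\delta}\right)$$
*training runs.*

**Corollary 4.3.** *The following can be done without adaptivity.*

*(a) If each run returns $Q$ scores in $[0,1]$, all $nQ$ LOO errors have an $(\varepsilon,\delta)$-approximation from $O(K(n)\varepsilon^{-2}\log(nQ/\delta))$ runs.*

*(b) Under Poisson sampling, every semivalue with nonnegative weights supported on sizes $k\ge n/2$ has an $(\varepsilon,\delta)$-approximation from $O(K(n)\varepsilon^{-2}\log(n/\delta))$ runs.*

Part (a) covers all the memorization and train–test influence scores of Feldman and Zhang (2020) in their original leave-one-out form.

### 4.2 Extrapolated MSR Is Optimal

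**Theorem 4.4.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for each of the three samplers, all $\varepsilon\le\varepsilon_0$ and all $\delta\le1/3$. If an estimator uses at most $m$ runs and is an $(\varepsilon,\delta)$-approximation of the LOO errors for every learner, then*
$$m=\Omega\!\left(\frac{K(n)}{\varepsilon^2}\log\frac{\min\{n,1/(\kappa\varepsilon)\}}{\delta}\right).$$

Theorems 4.2 and 4.4 together give (1), with absolute implied constants. In effect, one run can be reused for
$$r_0=\max\{1,\ \sqrt\mu/\ln^{3/2}(1/\varepsilon)\}\ \asymp\ n/K(n)$$
points, and no more. This reuse disappears after $\ln n$ epochs, or at accuracy $\exp(-\mu^{1/3})$.

**Proof overview.** We build a learner whose response to deleting one special point has order $\varepsilon$. Its response falls to $O(\varepsilon\sqrt{r_0/r})$ when that point is deleted as part of a group of size $r$. Large groups test more points but carry a weaker signal, so no group size is more informative than $r_0$.

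### 4.3 The LOO Ranking Has an Exponential Safety Margin

The safety margin of Wang and Jia (2023) ranges over unstructured utility functions. We restrict to those produced by a given sampler, and we let the ranking rule use this fact. The perturbation remains arbitrary.

**Definition 4.5 (Noise-specific safety margin).** A ranking rule maps tables $\widetilde U\in\mathbb R^{2^n}$ to orderings of $N$. It *tolerates* $\gamma$ if, for every learner and every $\widetilde U$ with $\|\widetilde U-U\|_2\le\gamma$, it ranks $i$ above $j$ whenever $\phi(i)-\phi(j)\ge\tau$. For a given sampler, $\mathrm{Safe}(\tau)$ is the supremum of the values $\gamma$ tolerated by some rule.

With full passes, every $U:2^N\to[0,1]$ is possible. Then $\mathrm{Safe}(\tau)\le\tau/\sqrt2$, since moving two scores by $\tau/2$ each erases their order.

**Theorem 4.6.** *There is an absolute constant $c>0$ such that, for every independent sampler with $\mu\ge1/c$ and every $\tau\in[e^{-c\mu},1/8]$,*
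$$\kappa^{-c\mu}\ \le\ \mathrm{Safe}(\tau)\ \le\ \kappa^{-2\mu}.$$
*The lower bound is attained by ranking according to linear functions of $\widetilde U$.*

**Intuition.** The usual LOO formula is fragile because it relies on the single entry $U(N\setminus i)$. By Lemma 3.3, this entry is nearly determined by averages over sets that omit $\Theta(\mu)$ further points. These averages spread their weight over exponentially many entries, which is also what makes the Banzhaf value robust.

## 5 Limitation and Future Work

Our gains need an independent sampler, and Theorem 4.4 shows that they cannot extend to arbitrary learners under reshuffling. The learner must also depend on $S$ only through its batches. This excludes hyperparameters or preprocessing that are recomputed from all of $S$.

We study estimators that see only scores, as the estimators of Wang and Jia (2023) do. If batch indices are also visible, the problem is easier. Averaging the runs on $N$ that missed $i$ (Efron, 1992) takes $O(\kappa^{-1}\varepsilon^{-2}\log(n/\delta))$ runs. Our factor $\sqrt{n/\kappa}$ is the geometric mean of this $1/\kappa$ and the unstructured cost $n$.

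The results are worst-case, the constants are not optimized, and we report no experiments. The rule in Theorem 4.6 reads exponentially many scores, as the exact Banzhaf value does. It remains open which properties of real networks would give similar gains under reshuffling.

## Appendix A: Extended Related Work

**Robust data valuation.** Li and Yu (2023) model utility noise by a Kronecker covariance and derive weighted Banzhaf values as the robust choice. That work postulates a noise model and selects a value notion. We derive constraints on $U$ from the sampler and keep the value notion fixed.

**Efficient estimation.** Li and Yu (2024) and Li, Yu and Low (2026) extend sample reuse to general semivalues. Their guarantees cover arbitrary bounded utilities, for which the LOO errors require $\Omega(n)$ evaluations. Feldman and Zhang (2020) reuse runs to estimate a subsampled influence, and note the trade-off between its cost and its closeness to the LOO error. Our $g_i(t)$ is a quantity of this kind, and (1) resolves the trade-off for independent samplers. Influence functions (Koh and Liang, 2017) avoid retraining, but their justification needs regularity of the loss. We know of no earlier sublinear guarantee for the LOO error of arbitrary SGD learners observed only through their scores.

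**Sources of the techniques.** The conditioning identity in Lemma 3.1(a) underlies Efron's (1992) jackknife-after-bootstrap and out-of-bag valuation (Kwon and Zou, 2023). Both observe the resamples. Lemma 3.1(b) goes back to Vatutin and Mikhailov (1982), and Lemma 3.2 is a covariance bound of Cramér–Rao type. The square-root scale of undetectable perturbations is familiar from uniformity testing (Paninski, 2008).

Extrapolating a perturbation to zero is used in SIMEX (Cook and Stefanski, 1994) and in quantum error mitigation (Temme et al., 2017). Complex analysis and extremal polynomials play similar roles in population recovery (Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). Our halving step follows median elimination (Even-Dar et al., 2002).

## Appendix B: Proofs

### B.1 The Structure of Minibatch Noise

**Proof of Lemma 3.1.** (a) Conditioning independent draws to avoid $D$ gives independent draws from $N\setminus D$. The stated bound is an equality for Poisson sampling. For sampling with replacement, it follows from $1-|D|/(n-1)\le(1-1/n)^{|D|}$.

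(b) This is immediate for Poisson sampling. For sampling with replacement, let $k=|S|\ge1$. Then
$$\mathbb E(1+z)^{|M\cap C|}=\sum_r\binom{|C|}{r}\Big(1-\frac rk\Big)^Tz^r=z^kH_T(1/z),$$
where $H_0(u)=u^{k-|C|}(1+u)^{|C|}$ and $H_{T+1}(u)=uH_T'(u)/k$. By Rolle's theorem, each $H_T$ is monic of degree $k$ with all roots in $[-1,0]$. The generating function is therefore a product of factors $1+pz$ with $p\in[0,1]$.

(c) The upper bound follows from (b). For Poisson sampling, the variance is $\mu(1-\kappa)\ge\mu/8$. For sampling with replacement, put $\varphi(x)=x(1-1/x)^T$. Then $\mu=\varphi(n)$ and $\mathbb E[|M|(|M|-1)]=\mu\varphi(n-1)$, so
$$\operatorname{Var}|M|/\mu=1-\big(\varphi(n)-\varphi(n-1)\big).$$
For $x\in[n-1,n]$ and $T\ge n$,
$$\varphi'(x)=\Pr[\mathrm{Bin}(T,1/x)\le1]\le\Pr[\mathrm{Bin}(n,1/n)\le1]\le e^{-1}\Big(2+\frac1{n-1}\Big)\le\frac78.\qquad\blacksquare$$

**Proof of Lemma 3.2.** By Lemma 3.1(a), $\kappa\phi(i)=-\operatorname{Cov}(F,\mathbf 1[i\in M])$. Let $Z=\sum_i\phi(i)\mathbf 1[i\in M]$, and let $\kappa_2=\Pr[i,j\in M]\le\kappa^2$ for $i\ne j$. Then
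$$\operatorname{Var}Z=(\kappa-\kappa_2)\|\phi\|_2^2+(\kappa_2-\kappa^2)\Big(\sum_i\phi(i)\Big)^2\le\kappa\|\phi\|_2^2.$$
Cauchy–Schwarz gives $(\kappa\|\phi\|_2^2)^2=\operatorname{Cov}(F,Z)^2\le\operatorname{Var}F\cdot\kappa\|\phi\|_2^2$. ∎

**Proof of Lemma 3.3.** Let $W=|M\cap C|$ and $V=|(M\cap C)\setminus i|$. By Lemma 3.1(a),
$$\sum_{i\in D\subseteq C}t^{|D|}\Pr[D\subseteq M]\,U(N\setminus D)=\sum_{i\in D\subseteq C}t^{|D|}\,\mathbb E\big[F\,\mathbf 1[D\subseteq M]\big]=t\kappa\,\mathbb E[F(1+t)^V\mid i\in M].$$
The normalizing constant of $\pi_t$ is $\mathbb E(1+t)^W$. Taking $F=1$ and using symmetry,
$$\beta(t)=\frac t{1+t}\cdot\frac{\mathbb E[W(1+t)^W]}{|C|\,\mathbb E(1+t)^W}\ge\frac{\kappa t}{1+t},$$
because increasing functions of $W$ are nonnegatively correlated.

Given $i\in M$, Lemma 3.1 shows that $V$ is a Bernoulli sum whose parameters satisfy $\sum_kp_k\le\kappa|C|$. Hence $g_i$ agrees for $t>0$ with
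$$g_i(z)=\frac{\mathbb E[F(1+z)^V\mid i\in M]}{\prod_k(1+p_kz)}.\tag{2}$$
This function is analytic for $|z|<1$ and equals $U(N\setminus i)$ at zero. Its numerator has modulus at most $\prod_k(1-p_k+p_k|1+z|)$. For $p\in[0,1]$,
$$(1-p+p|1+z|)^2-|1+pz|^2=2p(1-p)\big(|1+z|-1-\operatorname{Re}z\big)\le p(1-p)|z|^2.$$
If $|z|\le1/2$, then $|1+pz|^2\ge(1-p/2)^2\ge1-p$. Therefore $|g_i(z)|^2\le\prod_k(1+p_k|z|^2)\le e^{\kappa|C||z|^2}$. ∎

**An extrapolation bound.** Let $d\ge1$ be an integer with $R:=\sqrt{d/(\kappa|C|)}\le1/2$. Take $d$ distinct nodes $t_j\in(0,xR]$, where $x<1$. Let $\ell_j$ be their Lagrange weights at zero, so that $\sum_j\ell_jP(t_j)=P(0)$ whenever $\deg P<d$.

By Lemma 3.3 and Cauchy's estimate, the $k$th Taylor coefficient of $g_i$ has modulus at most $e^{d/2}R^{-k}$. The terms with $k<d$ are extrapolated exactly. Summing the others gives
$$\Big|\sum_j\ell_jg_i(t_j)-U(N\setminus i)\Big|\le\frac{(x\sqrt e)^d}{1-x}\sum_j|\ell_j|.\tag{3}$$

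### B.2 Sample Complexity of Extrapolated MSR

**Proof of Lemma 4.1.** Write $K=K(|C|)$. The case $K=|C|$ is immediate. Otherwise $32d^{3/2}<\sqrt{\kappa|C|}$, so $R\le1/2$.

The numbers $u_j=\cos2\alpha_j$ are the roots of the Chebyshev polynomial $\mathsf T_d$, and $t_j=R(1-u_j)/16$. The Lagrange weights at $t=0$ are therefore
$$\frac{\mathsf T_d(1)}{(1-u_j)\mathsf T_d'(u_j)}=\frac{(-1)^{j-1}\cot\alpha_j}{d}=\ell_j.$$
Also $\sum_j(1-u_j)^{-1}=\mathsf T_d'(1)/\mathsf T_d(1)=d^2$, that is, $\sum_j\sin^{-2}\alpha_j=2d^2$. It follows that
$$\sum_j\omega_j=1,\qquad\sum_j\ell_j^2\le2,\qquad\sum_j|\ell_j|\le2d.$$
We have $\mathbb EX_i=\sum_j\ell_jg_i(t_j)$. By (3) with $x=1/8$, the bias is at most $\frac{16}7d(\sqrt e/8)^d\le2^{-d}$.

Finally, $\omega_j\beta(t_j)\ge\omega_j\kappa t_j/2=\kappa R/(32d^2)=1/K$. Thus $|X_i|\le\sqrt2K$ and $\mathbb EX_i^2\le\sum_j\ell_j^2/(\omega_j\beta(t_j))\le2K$. ∎

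**Proof of Theorem 4.2.** Call an estimate of $\phi(i)$ *bad* if its error exceeds $\varepsilon/4$. The bias in Lemma 4.1 is at most $\varepsilon/8$. Estimate $\mathbb EX_i$ and $U(N)$ by sample means, each to accuracy $\varepsilon/16$. By Bernstein's inequality, $O(K(|C|)\varepsilon^{-2}\log(2/\delta'))$ runs give estimates for all $i\in C$, each of which is bad with probability at most $\delta'$.

Let $s=\min\{n,1/(\kappa\varepsilon^2)\}$. At most $s$ points have $|\phi(i)|>\varepsilon/2$. This is trivial if $s=n$, and otherwise follows from Lemma 3.2 and $\operatorname{Var}\widehat U(N)\le1/4$.

Start with $C_0=N$. In round $k$, compute fresh estimates on $C_k$ with $\delta'=\delta_k:=2^{-k}\delta/(16s)$.

- If $|C_k|\le8s$, output these estimates on $C_k$ and zero elsewhere.
- Otherwise, let $C_{k+1}$ consist of the $\lfloor|C_k|/2\rfloor$ points with the largest estimates in absolute value.

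A nonfinal round *fails* if a point with $|\phi(i)|>\varepsilon$ gets a bad estimate, or if more than a quarter of the estimates are bad. By the union bound and Markov's inequality, this has probability at most $(s+4)\delta_k$. The final round fails if any estimate is bad, which has probability at most $8s\delta_k$. The total failure probability is at most $\sum_k8s\delta_k\le\delta$.

Suppose no round fails. In a nonfinal round, at most $s+|C_k|/4\le|C_k|/2$ estimates exceed $3\varepsilon/4$ in absolute value. They include those of all points with $|\phi(i)|>\varepsilon$, so these points survive. Hence the output has error at most $\varepsilon$ in every coordinate.

Since $K(|C_k|)\le2^{-k/2}K(n)$, the total cost is $O(K(n)\varepsilon^{-2}\log(s/\delta))$. To finish, note that $s\le\min\{n,1/(\kappa\varepsilon)\}^2$. ∎

**Proof of Corollary 4.3.** (a) The choice of deletion sets does not depend on the scores. Use the first paragraph of the preceding proof with $C=N$ and $\delta'=\delta/(nQ)$.

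(b) Draw $k\sim\nu$ and a uniform $k$-set $S$. Poisson sampling on $S$ has the same $\kappa$, and the proof of Lemma 4.1 does not use the lower bound on $n$. Apply it with $S$ in place of both $N$ and $C$. With one further run on $S$, form $\frac nk\mathbf 1[i\in S](\widehat U(S)-X_i)$. This estimates the semivalue of $i$ with bias at most $2^{-d}$. Since $n/k\le2$, its range and second moment are $O(K(n))$. Bernstein's inequality and a union bound complete the proof. ∎

### B.3 Lower Bound for LOO Estimation

We first construct the response to group deletions.

**Lemma B.1.** *For each sampler and all $\varepsilon$ below an absolute constant, there is a function $h:\{0,\dots,n\}\to[-\varepsilon^{-1/4},\varepsilon^{-1/4}]$ that vanishes above $2\mu+1$ and has the following property. If $G(r)$ is the expectation of $h(|M|)$ in a run with $r$ points deleted, then*
$$G(1)\ge\tfrac12,\qquad rG(r)^2=O(r_0)\quad\text{uniformly in }r.$$

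**Proof.** Since $|M|\ge r$, we will have $G(r)=0$ for $r>2\mu+1$. It suffices to consider $1\le r\le2\mu+1$. Note that $2\mu+1\le3n/4$. Let $\zeta>0$ be a sufficiently small absolute constant.

If $\mu<\zeta^{-3}$, take $h(w)=\mathbf 1[w\le2\mu+1]$. With one point deleted, $|M|-1$ has mean at most $\mu$, so $G(1)\ge1/2$ by Markov's inequality. Also $rG(r)^2\le2\mu+1=O(1)$. This case includes full passes.

Now let $\mu\ge\zeta^{-3}$ and $\ln(1/\varepsilon)\ge1/\zeta$. Within this proof, put
$$d=\big\lfloor\zeta\min\{\ln(1/\varepsilon),\mu^{1/3}\}\big\rfloor\ge1,\qquad\theta=\frac1{\sqrt{d\mu}},\qquad w_0=\mu-5\sqrt{d\mu}.$$
Then $1/(\theta d^2)=O(r_0)$, $d/\mu\le\zeta^3$ and $\theta\mu\ge\zeta^{-3/2}d\ge64d$.

*Step 1: exponential responses.* Let $W=|M|$ in a run on $N$, with mass function $f$. Its support is $\{0,\dots,n\}$ for Poisson sampling. It is $\{0,\dots,n-1\}$ for sampling with replacement, since $T\ge n$. By Lemma 3.1(a) and symmetry, deleting $r$ points changes $f(w)$ into $f(w)\binom wr/\mathbb E\binom Wr$. Write $\mathbb E_r$ for expectation under this law.

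For $\rho\in[e^{-d\theta},e^{-\theta}]$, let $W_\rho\sim\mathrm{Bin}(W,\rho)$ have mass function $f_\rho$. Put $h_\rho=f_\rho/f$ on the support of $f$. Then
$$\mathbb E_rh_\rho=\mathbb E\binom{W_\rho}r\Big/\mathbb E\binom Wr=\rho^r.\tag{4}$$
Let $\eta(w)=(w+1)f(w+1)/f(w)$, extended by zero outside the support. The generating polynomial of $W$ has only real roots, so $\eta$ is nonincreasing by Newton's inequalities. Expanding $f_\rho$ gives
$$h_\rho(w)=\rho^w\sum_{k\ge0}\frac{(1-\rho)^k}{k!}\,\eta(w)\cdots\eta(w+k-1)\ \le\ e^{-(1-\rho)(w-\eta(w))}.\tag{5}$$
The series also shows that $h_\rho$ is nonincreasing.

*Step 2: a uniform bound above $w_0$.* Since $\mathbb Eh_\rho(W)=1$, monotonicity gives $h_\rho(w)\le1/\Pr[W\le w_0]$ for $w\ge w_0$.

Let $\psi(\lambda)=\ln\mathbb Ee^{\lambda(\mu-W)}$. Exponential tilting by $\lambda$ changes the variance of a Bernoulli variable by a factor in $[e^{-\lambda},e^\lambda]$. Lemma 3.1(b,c) therefore gives
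$$\mu\lambda^2/32\le\psi(\lambda)\le\mu\lambda^2\qquad(0\le\lambda\le\ln2).$$
Take $\lambda=192\sqrt{d/\mu}$, so that $2\lambda\le\ln2$ for small $\zeta$. Apply the Paley–Zygmund inequality to $e^{\lambda(\mu-W)}$. With probability at least $\frac14e^{2\psi(\lambda)-\psi(2\lambda)}\ge\frac14e^{-4\mu\lambda^2}$,
$$\mu-W\ge\frac{\psi(\lambda)-\ln2}{\lambda}\ge5\sqrt{d\mu}.$$
Hence $h_\rho(w)\le e^{\Gamma d}$ for $w\ge w_0$, where $\Gamma=4\cdot192^2+2$.

*Step 3: truncation.* The variable $W_\rho$ is a Bernoulli sum with mean $\rho\mu\in[\mu-\sqrt{d\mu},\mu]$. Reweighting by the nondecreasing function $\binom wr$ can only reduce a lower tail. By (4) and Chernoff's bound,
$$\mathbb E_r[h_\rho;\,W<w_0]\le\rho^r\Pr[W_\rho<w_0]\le\rho^re^{-8d}.$$
For the upper tail, note that $\mathbb E\eta(W)=\mu$. If $w>2\mu$, monotonicity and Chebyshev's inequality give $\eta(w)\le\mu/\Pr[W\le w]\le3\mu/2$. Since $1-\rho\ge\theta/2$, (5) yields $h_\rho(w)\le e^{-\theta\mu/4}\le e^{-16d}$. Therefore
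$$\mathbb E_r[h_\rho;\,W>2\mu+1]\le\min\{\rho^r,e^{-16d}\}\le\rho^{r/2}e^{-8d}.$$
Restricting $h_\rho$ to $[w_0,2\mu+1]$ thus changes (4) by at most $2e^{-8d}e^{-\theta r/2}$.

*Step 4: combining the responses.* Let $\mathsf U_{d-1}$ be the Chebyshev polynomial of the second kind, and put
$$P(y)=y\,\mathsf U_{d-1}(y)/d=\sum_{j=1}^dP_jy^j.$$
The identity $\mathsf U_{d-1}(\cos\alpha)=\sin(d\alpha)/\sin\alpha$ gives $P(1)=1$ and $P(y)^2\le y^2/(d^2(1-y^2))$ on $[0,1)$. The three-term recurrence gives $\sum_j|P_j|\le3^d$.

With $\rho_j=e^{-j\theta}\ge1/2$, define
$$h(w)=\mathbf 1[w_0\le w\le2\mu+1]\sum_{j=1}^dP_j\,\rho_j^{-1}h_{\rho_j}(w).$$
By Step 2, $|h|\le2\cdot3^de^{\Gamma d}\le\varepsilon^{-1/4}$, provided that $\zeta\le1/(4\Gamma+8)$. By Steps 1 and 3,
$$\big|G(r)-P(e^{-\theta(r-1)})\big|\le4\cdot3^de^{-8d}e^{-\theta r/2}\le e^{-d}e^{-\theta r/2}.$$
In particular, $1/2\le G(1)\le2$. For $r\ge2$,
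$$rG(r)^2\le\frac{2r}{d^2(e^{2\theta(r-1)}-1)}+2re^{-2d}e^{-\theta r}\le\frac4{\theta d^2}=O(r_0).\qquad\blacksquare$$

**Proof of Theorem 4.4.** Take $h$ and $G$ from Lemma B.1, and put
$$a=\big\lfloor\min\{\varepsilon^{-1/2},n^{1/3}\}\big\rfloor,\qquad b=\big\lfloor\min\{1/\kappa,n^{1/3}\}\big\rfloor.$$
Then $a,b\ge2$ and $ab\le n/8$. Since $\lfloor x\rfloor\ge\sqrt x$ for $x\ge2$, we also have $ab\ge\min\{n,1/(\kappa\varepsilon)\}^{1/6}$.

*The hard learners.* For $|B|\le b$ and $|D|\le2\mu+1$, define
$$\chi_B(D)=\mathbf 1[B\cap D=\emptyset]\,\binom n{|B|}\Big/\binom{n-|D|}{|B|},$$
and set $\chi_B(D)=0$ for larger $D$. In the first range $n-|D|-b\ge n/8$. Hence $0\le\chi_B\le\exp(8b(2\mu+1)/n)\le e^{17}$.

Consider a run on $N\setminus D$. Given $|M|=w$, the set $M$ is a uniform superset of $D$ of size $w$. It avoids $B$ with probability $\mathbf 1[B\cap D=\emptyset]\binom{n-w}{|B|}/\binom{n-|D|}{|B|}$. For $w\le2\mu+1$, the conditional mean of $\chi_B(M)$ is therefore $\chi_B(D)$.

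Let $\mathbf B=(B_1,\dots,B_a)$ be disjoint sets of size at most $b$. Define a learner with scores in $\{0,1\}$ that returns $1$ with probability
$$\tfrac12+10\varepsilon\,h(|M|)\sum_{k=1}^a\chi_{B_k}(M).\tag{6}$$
The second term has absolute value at most $10e^{17}\varepsilon^{1/4}$. So (6) lies in $[1/4,3/4]$ when $\varepsilon_0$ is small enough. The utility of this learner is
$$U_{\mathbf B}(N\setminus D)=\tfrac12+10\varepsilon\,G(|D|)\sum_{k=1}^a\chi_{B_k}(D).\tag{7}$$
All points outside $\bigcup\mathbf B$ have the same LOO error. Each point inside has an LOO error larger by at least $5\varepsilon$. Consequently, if $\|\widehat\phi-\phi\|_\infty\le\varepsilon$, then
$$\widehat B:=\{i:\widehat\phi(i)>\min_j\widehat\phi(j)+2\varepsilon\}=\bigcup\mathbf B.$$

*The information required.* Choose $\mathbf B^+$ uniformly among tuples of disjoint sets of size exactly $b$. Choose $i$ uniformly from $\bigcup\mathbf B^+$, and obtain $\mathbf B$ by removing $i$. Let $\mathbb P_{\mathbf B}$ and $\mathbb P_{\mathbf B^+}$ be the laws of the estimator's transcript on the two learners.

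The event $\widehat B=\bigcup\mathbf B$ has probability at least $2/3$ under $\mathbb P_{\mathbf B}$. Under $\mathbb P_{\mathbf B^+}$, the $ab$ choices of $i$ give disjoint error events, so its average probability is at most $\delta/(ab)$. The data processing inequality gives
$$\mathbb E\,\mathrm{KL}(\mathbb P_{\mathbf B}\,\|\,\mathbb P_{\mathbf B^+})\ge\tfrac23\ln(ab/\delta)-\ln2\ge\tfrac13\ln(ab/\delta).\tag{8}$$

*The information in one run.* Condition on $\mathbf B$, and let $B$ be its block of size $b-1$. The point $i$ is uniform outside $\bigcup\mathbf B$, and so ranges over at least $n/2$ points.

Fix a query $N\setminus D$ with $|D|=r$. By (7), the two utilities agree there unless $r\le2\mu+1$ and $D\cap B=\emptyset$. In that case, with $n'=n-b+1$,
$$\chi_{B\cup i}(D)-\chi_B(D)=\chi_B(D)\Big(\frac{n'}{n'-r}\mathbf 1[i\notin D]-1\Big).$$
The sum of the squares over $i\notin B$ equals $\chi_B(D)^2\,rn'/(n'-r)\le8e^{34}r$. By Lemma B.1,
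$$\mathbb E_i\big(U_{\mathbf B^+}(N\setminus D)-U_{\mathbf B}(N\setminus D)\big)^2=O\big(\varepsilon^2rG(r)^2/n\big)=O(\varepsilon^2r_0/n).$$
The KL divergence between Bernoulli laws with means in $[1/4,3/4]$ is at most $16/3$ times the squared difference of the means. Under $\mathbb P_{\mathbf B}$, the queries are independent of $i$. The chain rule therefore bounds the left side of (8) by $O(m\varepsilon^2r_0/n)$. Hence
$$m=\Omega\Big(\frac n{r_0\varepsilon^2}\log\frac{ab}\delta\Big).$$
The theorem follows from $n/r_0\asymp K(n)$ and the lower bound on $ab$. ∎

**Remark.** The hard learners can be realized by SGD for least squares with a suitable test metric. Give point $i$ the feature vector $e_i$ and label $1$, start these $n$ weights at zero, and use a small step size. The $i$th weight ends positive exactly when $i\notin M$. Add one weight that is initialized uniformly on $[0,1]$ and never updated. The metric reads $M$ from the model and compares the extra weight with (6).

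### B.4 The Noise-Specific Safety Margin

**Proof of Theorem 4.6.** *Lower bound.* Apply Lemma 3.3 with $C=N$. Put $d=\lfloor\mu/10^7\rfloor$, which is positive when $c$ is small, and $R=\sqrt{d/\mu}$. Use the nodes $t_j=jR/(64d)$ for $j=d,\dots,2d-1$. Their Lagrange weights at zero satisfy
$$|\ell_j|=\frac dj\binom{2d-1}{d}\binom{d-1}{j-d},\qquad\sum_j|\ell_j|\le8^d/4.$$
By (3) with $x=1/32$, the sum $\sum_j\ell_jg_i(t_j)$ is within $2^{-d-1}$ of $U(N\setminus i)$.

Let $\pi_t'$ be the law of $D'=D\setminus i$ under $\pi_t$, given $i\in D$. With $p_k$ as in (2), Lemma 3.1(a) gives
$$\pi_t'(D')=\frac{t^{|D'|}\Pr[D'\subseteq M\mid i\in M]}{\prod_k(1+p_kt)}\le(t\kappa)^{|D'|}.\tag{9}$$
The generating function of $|D'|$ is $u\mapsto\prod_k(1+p_ktu)/(1+p_kt)$, so $|D'|$ is a Bernoulli sum. Moreover, $\sum_kp_k=\mathbb E[|M|(|M|-1)]/\mu\ge\mu-1$. At each node $t$, the mean of $|D'|$ is therefore at least
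$$\frac{t(\mu-1)}{1+t}\ge\frac{t\mu}2\ge\frac{\sqrt{d\mu}}{128}\ge24d.$$
Chernoff's bound gives $\pi_t'(|D'|\le12d)\le e^{-3d}$.

Define the linear function
$$\Lambda_i(\widetilde U)=\sum_j\ell_j\sum_{|D'|>12d}\pi'_{t_j}(D')\,\widetilde U\big(N\setminus(D'\cup i)\big).$$
When $\widetilde U=U$, the omitted sets contribute at most $8^de^{-3d}/4\le2^{-d-1}$. Thus $|\Lambda_i(U)-U(N\setminus i)|\le2^{-d}$ for every learner.

By (9), the coefficients of the $j$th inner sum are at most $(t_j\kappa)^{12d}$, and they sum to at most one. Their $\ell_2$-norm is therefore at most $(t_j\kappa)^{6d}\le8^{-d}\kappa^{6d}$. So the coefficient vector of $\Lambda_i$ has $\ell_2$-norm at most $\kappa^{6d}$. If $\|\widetilde U-U\|_2\le\kappa^{-5d}$, then
$$|\Lambda_i(\widetilde U)-U(N\setminus i)|\le2^{-d}+\kappa^d\le2^{1-d}.$$
Ranking by $-\Lambda_i(\widetilde U)$ correctly orders every pair whose LOO errors differ by more than $2^{2-d}$. For small enough $c$, we have $2^{2-d}<e^{-c\mu}\le\tau$ and $5d\ge c\mu$. This proves the lower bound.

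*Upper bound.* Fix $i\ne j$ and take
$$F=\mathbf 1\big[i\notin M,\ j\in M,\ |M|\le2\mu+1\big].$$
Then $U(N\setminus i)=0$. By Lemma 3.1(a) and Markov's inequality, $U(N\setminus j)\ge1-\kappa-\frac12\ge\frac18$. Hence $\phi(i)-\phi(j)\ge\tau$.

Since $U(N\setminus D)=0$ for $|D|>3\mu$,
$$\|U\|_2^2\le\sum_{r\le3\mu}\binom nr\le\kappa^{-3\mu}(1+\kappa)^n\le\kappa^{-4\mu}.$$
Exchanging $i$ and $j$ gives a learner with the opposite order and the same norm. The zero table is within $\kappa^{-2\mu}$ of both utility functions, so no ranking rule tolerates $\kappa^{-2\mu}$. ∎
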